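# Fast–Slow Asymmetry of Minimax Rates in Nonlinear Two-Time-Scale Stochastic Approximation with State-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-time-scale stochastic approximation with state-dependent noise, the variances of the fast and slow equations may vanish at the root with different exponents. We ask whether it matters which equation is the noisier one. For noise of bounded kurtosis, including Gaussian noise, it does. When the slow equation is noisier, we determine the minimax mean-square error up to constants. Its exponent depends on both noise exponents and both dimensions, but not on the condition number. When the fast equation is noisier, the exponent itself depends on the condition number. The quieter slow equation then gives a polynomial gain, which shrinks to zero as the condition number grows. If the slow variance vanishes quadratically, we express the exponent through a fractal dimension, for all but countably many condition numbers.

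## 1 Introduction

Stochastic approximation (SA), which goes back to Robbins and Monro (1951), solves an equation from noisy evaluations. Its two-time-scale form (Borkar 1997) seeks the common root $z^*=(x^*,y^*)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ of a fast map $f$ and a slow map $g$ through

$$x_{k+1}=x_k-\alpha_k[f(x_k,y_k)+\xi_k],\qquad y_{k+1}=y_k-\beta_k[g(x_k,y_k)+\psi_k].\tag{1}$$

Chen, Xu, and Zhang (2025) let the noise vanish at the root. In the setting of their Corollary 1, the variances of $\xi$ and $\psi$ at $z=(x,y)$ are $O(\|z-z^*\|^{2\delta_1})$ and $O(\|z-z^*\|^{2\delta_2})$, with $\delta_1,\delta_2\in[0,1)$. They bound a weighted mean-square error after $n$ steps by $O(n^{-t_0})$, where

$$t_0=\frac{2-\delta_2}{3-\delta_1-2\delta_2}.\tag{2}$$

This bound changes when $\delta_1$ and $\delta_2$ are exchanged. It also improves when the quieter equation becomes quieter still. Either feature could be an artifact of the recursion or of its analysis, so we ask about the problem itself.

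> For the best possible algorithm, does it matter which equation is the noisier one, and how much does the quieter one help?

Write $D=d_1+d_2$, $\delta_-=\min(\delta_1,\delta_2)$, $\delta_+=\max(\delta_1,\delta_2)$ and $\omega(d)=d/(d+2)$. All our answers are values of the function

$$T(d)=1+\frac{\delta_-}{E(d)},\qquad E(d)=\omega(D)(1-\delta_+)+\omega(d)(\delta_+-\delta_-),\qquad d>0.\tag{3}$$

If $0<\delta_-<\delta_+$, then $T$ is strictly decreasing. The value $T(D)$ does not involve $\delta_+$, so it corresponds to receiving no help from the quieter equation.

The argument $d$ has a geometric meaning. An algorithm can search for a point at which the noisier equation has unusually small variance, and then sample there repeatedly. The quieter equation confines this search to a set of dimension $d$. Knowing $f$ confines the root to a graph of dimension $d_2$. One might expect that knowing $g$ confines it to dimension $d_1$. We show instead that the set of possible roots can be a fractal of dimension arbitrarily close to $D$.

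### Motivating Applications

**SGD with Polyak–Ruppert averaging.** The averaging equation is exact, so all the noise is in the fast equation. Section 4 determines what an exact slow equation is worth when it may be any map allowed by the usual assumptions.

**Stochastic bilevel optimization.** A large inner model is often tuned through a few outer parameters, so that $d_1\gg d_2$. If the inner variance vanishes quadratically, Section 3 gives an optimal exponent that does not depend on $d_1$.

### Related Works

For non-vanishing noise, Konda and Tsitsiklis (2004) analyzed the linear case, and Doan (2022) proved the rate $n^{-2/3}$ in the nonlinear case. The rate $n^{-1}$ was obtained by Shen and Chen (2022) under smoothness, and by Chandak (2025) without it. Sarkar and Aggarwal (2026) and Lamouri, Baudry, and Gast (2026) proved matching upper and lower bounds for recursions of the form (1). Those lower bounds concern a particular recursion, whereas ours concern every algorithm.

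State-dependent noise in single-time-scale SA was studied by Ilandarideva et al. (2023) and by Karandikar and Vidyasagar (2023). Our model is that of Chen, Xu, and Zhang (2025), which is the closest earlier work. Variance that vanishes at the optimum also appears in derivative-free optimization (Jebalia and Auger 2008; Decock and Teytaud 2013; Cauwet 2014), where a single function is observed.

Several of our tools are borrowed. We use Median Elimination (Even-Dar, Mannor, and Mansour 2006). Refining cells and counting the survivors is familiar from Lipschitz bandits (Kleinberg, Slivkins, and Upfal 2008). Averaging divergences from one reference model follows Auer et al. (2002). The fact that porous sets have less than full dimension is classical (Mattila 1995).

### Contribution

1. If $\delta_1\ge\delta_2$, the minimax error is of exact order $n^{-T(d_2)}$ for every condition number (Theorem 1).
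2. If $0<\delta_1<\delta_2$, each condition number admits an exponent strictly above $T(D)$, but no such exponent works for all condition numbers (Theorem 2).
3. If $\delta_1<\delta_2=1$, the exponent is $T(d_*)$, where $d_*$ is a fractal dimension determined by the condition number. This holds outside a countable set of condition numbers (Theorem 3).

All these exponents exceed $t_0$, and they exceed $1$ whenever $\delta_->0$. Our upper bounds use a kurtosis condition and algorithms other than (1). These algorithms know the problem constants, and their cost has a prefactor that is at least exponential in $D$. Their purpose is to identify the optimal rates.

### Outline

Section 2 gives the model and four lemmas. Sections 3 and 4 treat a noisier slow equation and a noisier fast equation. Section 5 evaluates the exponents in examples, and Section 6 concludes. The proofs are in Appendix A.

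## 2 Problem Setup

Norms are Euclidean, $B(z,r)$ is a closed ball, and cubes are closed and axis-parallel. We write $H_1=f$ and $H_2=g$.

### Assumptions

The first three assumptions are those of Chen, Xu, and Zhang (2025), written with one constant $L\ge1$, which we call the condition number. The common root $z^*$ of $f$ and $g$ is assumed to lie in $[-\frac12,\frac12]^D$.

**Assumption 1.** For each $y$, the equation $f(x,y)=0$ has a unique solution $x=\lambda(y)$, and $\lambda$ is $L$-Lipschitz.

**Assumption 2.** For all arguments,
$$\|f(x,y)-f(x',y')\|\le L(\|x-x'\|+\|y-y'\|),$$
$$\langle x-x',f(x,y)-f(x',y)\rangle\ge L^{-1}\|x-x'\|^2.$$

**Assumption 3.** For all arguments,
$$\|g(x,y)-g(x',y')\|\le L(\|x-x'\|+\|y-y'\|),$$
$$\langle y-y^*,g(\lambda(y),y)\rangle\ge L^{-1}\|y-y^*\|^2.$$

A query at $z\in\mathbb R^D$ returns $(f(z)+\xi,\ g(z)+\psi)$. Fix $\Gamma>0$, $\kappa\ge3$ and $\delta_1,\delta_2\in[0,1]$ with $\delta_-<1$. We use the convention $0^0=1$.

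**Assumption 4.** Given the past, $(\xi,\psi)$ is centered and its law depends only on $z$. The variances $\sigma_1^2(z)=\mathbb E\|\xi\|^2$ and $\sigma_2^2(z)=\mathbb E\|\psi\|^2$ satisfy
$$\sigma_i^2(z)\le\Gamma\|z-z^*\|^{2\delta_i}.$$

**Assumption 5.** At every $z$, $\mathbb E\|\xi\|^4\le\kappa\sigma_1^4(z)$ and $\mathbb E\|\psi\|^4\le\kappa\sigma_2^4(z)$.

An algorithm makes at most $n$ adaptive, possibly randomized queries and outputs a point $\bar z_n$. The minimax error is
$$\mathcal R_n(L)=\inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \mathbb E\|\bar z_n-z^*\|^2,$$
where the supremum is over problems satisfying Assumptions 1–5. Constants $c,C>0$ may depend on $d_1,d_2,\delta_1,\delta_2,L,\Gamma,\kappa$ and on fixed auxiliary parameters. They never depend on $n$ or on a length scale.

### Connection Between Assumptions and Application

Because $\lambda$ is Lipschitz, $\|z-z^*\|$ is comparable to $\|x-\lambda(y)\|+\|y-y^*\|$. The variance bound in Assumption 4 is therefore that of Chen, Xu, and Zhang with $\delta_{i1}=\delta_{i2}=\delta_i$.

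Assumption 5 holds with $\kappa=3$ for every centered Gaussian law, so it covers the normal noise of their experiments. It requires neither a lower bound on the variance nor any regularity of the variance in $z$.

Some condition of this kind is needed. Take $(f,g)(z)=z-\theta$ with $\theta\in\{0,\epsilon e\}$, where $e$ is a unit vector in the noisier block. Let $\theta(z)$ be the candidate nearest to $z$. Return $z-\theta(z)$, and with probability $1/(2n)$ add $2n(\theta(z)-\theta)$. Assumption 4 holds for $\epsilon^2=cn^{-1/(1-\delta_-)}$. With probability at least $\frac12$, the extra term is never added, and the answers do not depend on $\theta$. Without Assumption 5, the exponent therefore cannot exceed $1/(1-\delta_-)$.

### Lemmas

Call equation $1$ *quiet* and equation $2$ *loud* if $\delta_1\ge\delta_2$, and reverse the names otherwise. Put
$$\rho=\delta_++\omega(D)(1-\delta_+),\qquad \nu=2\omega(D)(1-\delta_+)/\rho.$$

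Three lengths appear in both the upper and the lower bounds. They are the target accuracy $\epsilon$, the resolution $w$ to which the quiet equation is solved, and the radius $h$ of the low-noise region being sought.

**Lemma 1.** *For $d>0$ and $h\in(0,1]$, set $w=h^\rho$, $\epsilon=h^{\delta_-+E(d)}$ and $m=h^{-2E(d)}$. Then $h\le w\le\epsilon\le1$ and*
$$\Big(\frac wh\Big)^D=\frac{h^{2\delta_+}}{w^2}=w^{-\nu},\qquad m=\Big(\frac\epsilon w\Big)^d\Big(\frac wh\Big)^D=\frac{h^{2\delta_-}}{\epsilon^2},\qquad\epsilon^2=m^{-T(d)}.\tag{4}$$

*Proof.* See Appendix A.1.

On a cube $Q$ of side $\ell$, each $H_i$ varies by at most $\tau=2L\sqrt D\,\ell$. Call $Q$ *$i$-small* if $\min_Q\|H_i\|\le3\tau$. In that case $\max_Q\|H_i\|\le4\tau$.

An *$i$-test* for $Q$ accepts with probability at least $\frac34$ if $z^*\in Q$, and with probability at most $\frac14$ if $Q$ is not $i$-small. A majority vote over $O(\log(1/p))$ independent runs reduces both error probabilities to $p$.

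**Lemma 2.** *Let $Q$ be a cube of side $\ell\le1$, let $P\subset Q$ be finite, and let $h>0$ and $i\in\{1,2\}$. There is a procedure using at most $C(1+|P|+h^{2\delta_i}/\ell^2)$ queries such that:*

*(a) if $z^*\in Q$ and $\operatorname{dist}(z^*,P)\le h$, it accepts with probability at least $\frac78$;*

*(b) if $Q$ is not $i$-small, it accepts with probability at most $\frac18$.*

*In particular, the quiet equation has a test of cost at most $C\ell^{-\nu}$.*

*Proof.* See Appendix A.2.

We say that the quiet equation *localizes to dimension $d$* if the following holds for every cube $Q$ of side $\ell\le1$ and every $w\in(0,\ell]$. Some procedure makes at most $C(\ell/w)^dw^{-\nu}$ queries and returns at most $C(\ell/w)^d$ points. If $z^*\in Q$, then with probability at least $\frac78$ one of these points is within $Cw$ of $z^*$.

**Lemma 3.** *If the quiet equation localizes to dimension $d$, then $\mathcal R_n(L)\le Cn^{-T(d)}$.*

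*Proof.* See Appendix A.3.

**Lemma 4.** *Let $(H_{\theta,1},H_{\theta,2})$ satisfy Assumptions 1–3 with root $\theta$, and let $\pi$ be a law for $\theta$. Suppose that there are reference maps $H_{0,1},H_{0,2}$ and numbers $A,m,h,a>0$ such that, for all $z$ and $i$,*
$$\mathbb E_\pi\|H_{\theta,i}(z)-H_{0,i}(z)\|^2\le\frac{Ah^{2\delta_i}}m,\qquad\pi(B(z,h))\le\frac Am,\qquad\pi(B(z,a))\le\frac14.\tag{5}$$
*Then $\mathcal R_n(L)\ge a^2/2$ whenever $m\ge C_0n$, where $C_0$ depends only on $A,D,\Gamma$. Gaussian noise suffices. If $H_{\theta,2}=H_{0,2}$ for all $\theta$, one may take $\psi=0$.*

*Proof.* See Appendix A.4.

## 3 Convergence When the Slow Equation Is Noisier

**Theorem 1.** *Let $\delta_1\ge\delta_2$. For every $L\ge1$ and all $n\ge1$,*
$$c\,n^{-T(d_2)}\le\mathcal R_n(L)\le C\,n^{-T(d_2)}.$$
*The lower bound holds with Gaussian noise.*

*Proof.* See Appendix A.5.

For $\delta_2>0$, this exponent is strictly increasing in $\delta_1$. Every improvement of the quieter equation therefore improves the optimal rate. At $\delta_1=1$ the exponent is
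$$1+\frac{(d_2+2)\,\delta_2}{d_2(1-\delta_2)},$$
which does not involve the fast dimension.

## 4 Convergence When the Fast Equation Is Noisier

Symmetry would suggest the exponent $T(d_1)$. The next theorem shows that this is false in general.

**Theorem 2.** *Let $\delta_1<\delta_2$.*

*(a) For every $L\ge1$ there is $d\in(0,D)$ such that $\mathcal R_n(L)\le Cn^{-T(d)}$.*

*(b) For every $t>T(D)$ there is $L$ such that $\mathcal R_n(L)\ge cn^{-t}$ for all $n\ge1$. This holds even if $\xi$ is Gaussian, $\psi=0$, and $g$ is revealed to the algorithm.*

*Consequently, if $\delta_1>0$, then for every $L$ there are $L'>L$ and $\eta>0$ with $\mathcal R_n(L')\ge c\,n^{\eta}\,\mathcal R_n(L)$.*

*Proof.* See Appendix A.7.

Part (b) rests on the following construction. It produces a single slow map that is compatible with an almost full-dimensional set of roots.

**Lemma 5.** *For every $d\in(0,D)$ there are constants $K,A$ with the following property. For every $s_0\in(0,1)$ there exist a $K$-Lipschitz map $g$, a finite nonempty set $\Theta\subset B(0,1)$, and $K$-Lipschitz maps $\lambda_\theta$ with $\sup\|\lambda_\theta\|\le1$, such that:*

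*(a) for each $\theta=(u,v)\in\Theta$, we have $\lambda_\theta(v)=u$ and $g(\theta)=0$, and the map $y\mapsto y-g(\lambda_\theta(y),y)$ is $\frac14$-Lipschitz;*

*(b) every ball of radius $s\ge s_0$ contains at most a fraction $As^d$ of $\Theta$.*

*Proof.* See Appendix A.6.

By (a), each reduced map $g(\lambda_\theta(y),y)$ is $\frac34$-strongly monotone between any two points. The asymmetry is therefore not caused by the one-point form of Assumption 3.

**Corollary 1.** *The largest $t^*$ such that $\mathcal R_n(L)=O(n^{-t^*})$ for every $L$ is*
$$t^*=\begin{cases}T(d_2),&\delta_1\ge\delta_2,\\[2pt] T(D)=1+\dfrac{(D+2)\,\delta_1}{D(1-\delta_1)},&\delta_1<\delta_2.\end{cases}$$
*Moreover, $t^*>t_0$.*

*Proof.* See Appendix A.8.

When $\delta_2=1$, we can also identify the exponent for a fixed condition number. Let $\mathcal G_L$ be the set of maps $g$ satisfying the Lipschitz condition of Assumption 3. Let $K_L(g)$ be the set of points $(u,v)$ for which some $L$-Lipschitz map $\lambda$ satisfies
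$$\lambda(v)=u,\qquad\langle y-v,g(\lambda(y),y)\rangle\ge L^{-1}\|y-v\|^2\quad\text{for all }y.$$
We call such a $\lambda$ a *witness*. Letting $y\to v$ along lines shows that $g(u,v)=0$. Taking $f=x-\lambda(y)$ then shows that $K_L(g)$ is the set of roots that remain possible once $g$ is known.

Let $N_L(r)$ be the least integer such that, for every $g\in\mathcal G_L$, that many balls of radius $r$ cover $K_L(g)\cap B(0,1)$. The definitions are compatible with the rescaling $g\mapsto g(z_0+s\,\cdot)/s$, so $N_L(rs)\le N_L(r)N_L(s)$. Fekete's lemma gives
$$d_*(L):=\lim_{r\to0}\frac{\log N_L(r)}{\log(1/r)}=\inf_{0<r<1}\frac{\log N_L(r)}{\log(1/r)}.\tag{6}$$
The function $d_*$ is nondecreasing. The example $g(x,y)=y$ shows that $d_*(L)\ge d_1$.

**Theorem 3.** *Let $\delta_1<\delta_2=1$. At every $L>1$ where $d_*$ is left-continuous, and hence for all but countably many $L$,*
$$\mathcal R_n(L)=n^{-T(d_*(L))+o(1)},\qquad T(d)=1+\frac{(d+2)\,\delta_1}{d(1-\delta_1)}.$$
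*Furthermore, $d_*(L)<D$ for all $L$, and $d_*(L)\to D$ as $L\to\infty$.*

*Proof.* See Appendix A.9.

## 5 Numerical Examples

The table evaluates (2) and Corollary 1 for $d_1=d_2=1$. The entries are values of the formulas, not simulation results.

| $(\delta_1,\delta_2)$ | Noisier equation | $t_0$ | $t^*$ |
|---|---|---|---|
| $(0,0)$ | neither | $2/3$ | $1$ |
| $(0.5,0.5)$ | neither | $1$ | $3$ |
| $(0.8,0.5)$ | slow | $5/4$ | $7/2$ |
| $(0.5,0.8)$ | fast | $4/3$ | $3$ |
| $(1,0.5)$ | slow | $3/2$ (limit) | $4$ |
| $(0.5,1)$ | fast | $2$ (limit) | $3$ |

Starting from $(0.5,0.5)$, the bound (2) suggests that reducing the slow noise is the better choice. The optimal exponents give the opposite ranking. Reducing the fast noise raises $t^*$ from $3$ to $4$, while reducing the slow noise leaves it at $3$.

## 6 Conclusion

Under state-dependent noise of bounded kurtosis, the two equations of two-time-scale SA are not interchangeable. A quieter fast equation gives a gain in the exponent that is independent of conditioning. A quieter slow equation gives a gain that disappears as conditioning worsens, because its set of possible roots can be almost full-dimensional.

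We have not determined the exponent at a fixed $L$ when $0<\delta_1<\delta_2<1$, nor a closed form for $d_*(L)$. The case of four distinct exponents $\delta_{ij}$ under Assumption 5 is also not treated here.

## Appendix A: Proofs of Theoretical Results

### A.1 Proof of Lemma 1

The definitions give
$$h/w=h^{(1-\delta_+)(1-\omega(D))},\qquad w/\epsilon=h^{(\delta_+-\delta_-)(1-\omega(d))},$$
and both ratios are at most $1$. Since $s(1-\omega(s))=2\omega(s)$ for all $s>0$,
$$(w/h)^D=h^{-2\omega(D)(1-\delta_+)},\qquad(\epsilon/w)^d=h^{-2\omega(d)(\delta_+-\delta_-)}.$$
Each identity in (4) now follows by comparing powers of $h$. ∎

### A.2 Proof of Lemma 2

We use the following guarantee for Median Elimination (Even-Dar, Mannor, and Mansour 2006). Given $N$ coins and $q\in(0,\frac12)$, it makes $O(Nq^{-2}\log(1/q))$ tosses. With probability at least $1-q$, it returns a coin whose heads probability is within $q$ of the largest.

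Set $q=1/32$ and $s^2=\Gamma h^{2\delta_i}$. If $P$ is empty, reject.

Let $W$ be the squared distance between two independent observations of $H_i(z)$. Then $\mathbb EW=2\sigma_i^2(z)$ and $\mathbb EW^2\le16\kappa\sigma_i^4(z)$. By Chebyshev's inequality, the average $S$ of $\lceil16\kappa/q\rceil$ copies of $W$ lies in $[\sigma_i^2(z),3\sigma_i^2(z)]$ with probability at least $1-q$.

Attach to $z$ a coin that shows heads when $S\le3s^2$. Its heads probability is at least $1-q$ if $\sigma_i^2(z)\le s^2$, and at most $q$ if $\sigma_i^2(z)>3s^2$.

Run Median Elimination on $P$ to obtain $\bar z$. Toss its coin once more. Then average $\lceil3s^2/(q\tau^2)\rceil$ fresh observations of $H_i(\bar z)$ to obtain $\bar H$. Accept if the toss is heads and $\|\bar H\|\le2\tau$. The cost is as claimed, and Chebyshev's inequality gives
$$\sigma_i^2(\bar z)\le3s^2\ \Longrightarrow\ \mathbb P\big(\|\bar H-H_i(\bar z)\|>\tau\mid\bar z\big)\le q.\tag{7}$$

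(a) Some point of $P$ has variance at most $s^2$. So with probability at least $1-q$, the coin of $\bar z$ has heads probability at least $1-2q$, which forces $\sigma_i^2(\bar z)\le3s^2$. Also $\|H_i(\bar z)\|\le\tau$, because $z^*\in Q$. By (7), the rejection probability is at most $q+2q+q=\frac18$.

(b) Condition on $\bar z$. If $\sigma_i^2(\bar z)>3s^2$, heads has probability at most $q$. Otherwise (7) applies, and $\|H_i(\bar z)\|>3\tau$. In both cases the acceptance probability is at most $q$.

For the last assertion, take $h=\ell^{1/\rho}$ and let $P$ be an $h$-net of $Q$ with at most $C(\ell/h)^D$ points. The first identity of (4), with $w=\ell$, bounds the cost by $C\ell^{-\nu}$. ∎

### A.3 Proof of Lemma 3

**A test for the loud equation.** Let $Q$ have side $\ell\le1$, and take $h,w,m$ from Lemma 1 with $\epsilon=\ell$. Run the localization procedure. For each returned point $p$, take an $h$-net of $Q\cap B(p,Cw)$, and let $P$ be the union of these nets. By (4),
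$$|P|\le C(\ell/w)^d(w/h)^D=Cm.$$

Apply Lemma 2 to $P$ and the loud equation. The combined procedure is a test, since $(7/8)^2>3/4$. By (4), both steps cost at most $Cm=C\ell^{-2/T(d)}$. The same bound holds for the quiet test, because $\ell^{-\nu}\le w^{-\nu}\le m$.

**From tests to an estimator.** Assumptions 1–3 give
$$\|x-\lambda(y)\|\le L\|f(z)\|,\qquad\|y-y^*\|\le L\|g(z)\|+L^2\|x-\lambda(y)\|,$$
$$\|x-x^*\|\le\|x-\lambda(y)\|+L\|y-y^*\|.$$
Hence there is a constant $K\ge\sqrt D$ such that any cube of side $\ell$ that is both $1$-small and $2$-small has its center within $K\ell$ of $z^*$.

Fix $J$ and set $c_0=0$. At stage $j=1,\dots,J$, consider the boundedly many dyadic cubes of side $2^{-j}$ that meet $B(c_{j-1},K2^{-(j-1)})$. Apply both tests to each cube, repeated $O(J-j+1)$ times, so that the probability of any error in the stage is at most $8^{-(J-j+1)}$. Let $c_j$ be the center of a cube accepted by both tests. If there is none, set $c_j=c_{j-1}$.

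If stages $1,\dots,j$ make no error, induction gives $\|c_j-z^*\|\le K2^{-j}$. On every outcome, $\|c_j-c_{j-1}\|\le C2^{-j}$. So if the first error occurs at stage $j$, we still have $\|c_J-z^*\|\le C2^{-j}$. Therefore
$$\mathbb E\|c_J-z^*\|^2\le C4^{-J}+C\sum_{j=1}^J8^{-(J-j+1)}4^{-j}\le C4^{-J}.$$

The number of queries is at most $C\sum_j(J-j+1)2^{2j/T(d)}\le C2^{2J/T(d)}$. Choose the largest $J$ for which this is at most $n$, and output $c_0$ if there is none. ∎

### A.4 Proof of Lemma 4

For problem $\theta$, use independent Gaussian noises with covariances
$$\Gamma d_i^{-1}\min(h,\|z-\theta\|)^{2\delta_i}I,\qquad i=1,2.$$
Assumptions 4 and 5 hold.

Fix an algorithm, and let $\mathbb P_\theta$ be the law of its run. Let $\mathbb P'_\theta$ be the law with the same means and the constant covariances $\Gamma d_i^{-1}h^{2\delta_i}I$. Let $\mathbb P_0$ be the law with these constant covariances and the reference means.

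Let $G_\theta$ be the event that no query lies in $B(\theta,h)$ and that $\|\bar z_n-\theta\|>a$. The first two models agree outside $B(\theta,h)$, so $\mathbb P_\theta(G_\theta)=\mathbb P'_\theta(G_\theta)$. Since $\mathbb P_0$ does not depend on $\theta$, condition (5) gives
$$\mathbb E_\pi\mathbb P_0(G_\theta)\ge\tfrac34-An/m.$$

Writing $z_k$ for the queries, the chain rule for relative entropy and (5) give
$$\mathbb E_\pi\operatorname{KL}(\mathbb P_0\|\mathbb P'_\theta)=\mathbb E_0\sum_k\sum_{i=1}^2\frac{d_i\,\mathbb E_\pi\|H_{\theta,i}(z_k)-H_{0,i}(z_k)\|^2}{2\Gamma h^{2\delta_i}}\le\frac{ADn}{2\Gamma m}.$$
By the inequalities of Pinsker and Jensen,
$$\mathbb E_\pi\mathbb P_\theta(G_\theta)\ge\frac34-\frac{An}m-\sqrt{\frac{ADn}{4\Gamma m}}.$$
The right side is at least $\frac12$ when $m\ge C_0n$, which proves the bound.

If the second map does not depend on $\theta$, set $\psi=0$ in all three models. That component then contributes no relative entropy, and the argument is unchanged. ∎

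In each application below, $m$ is a sufficiently large constant multiple of $n$, and $h,w,\epsilon$ are determined from $m$ by Lemma 1. We take the multiple large enough that $\epsilon\le\frac12$, so that all roots lie in $[-\frac12,\frac12]^D$.

### A.5 Proof of Theorem 1

**A refinement procedure.** Fix an integer $M\ge2$. Given a cube $Q$ of side $\ell$ and $w\le\ell$, let $J\ge0$ be the least integer with $\ell M^{-J}\le w$.

Start with $Q$. At level $j=1,\dots,J$, split each retained cube into $M^D$ equal children. Apply the quiet test to each child with error probability
$$p_j=M^{-D}2^{-(J-j)}/64,$$
and retain the accepted children. At the end, return the centers of the retained cubes. If $Z_j$ cubes are retained at level $j$, the total cost is at most
$$Cw^{-\nu}\sum_{j=1}^JZ_{j-1}(J-j+1).\tag{8}$$

If $z^*\in Q$, fix a nested chain of cubes containing it, one at each level. With probability at least $1-\sum_jM^Dp_j\ge\frac{31}{32}$, no test applied to a child of a chain member errs. On this event the whole chain is retained.

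**Upper bound.** Here the quiet map is $f$. Take $M=2$. The center $(x,y)$ of a $1$-small cube at level $j$ satisfies $\|x-\lambda(y)\|\le C\ell2^{-j}$. There are $2^{jd_2}$ possible values of $y$, and boundedly many values of $x$ for each. Any other child is retained with probability at most $p_j$. Thus
$$\mathbb EZ_j\le C2^{jd_2}+\tfrac12\mathbb EZ_{j-1},$$
and so $\mathbb EZ_j\le C2^{jd_2}$.

By (8), the expected cost is at most $C(\ell/w)^{d_2}w^{-\nu}$. The expected number of returned points is at most $C(\ell/w)^{d_2}$. Stop and return nothing if either quantity would exceed $32$ times its bound. By Markov's inequality, the total failure probability is at most $\frac3{32}$. Hence $f$ localizes to dimension $d_2$, and Lemma 3 applies.

**Lower bound.** Use Lemma 1 with $d=d_2$. Let $u$ and $v$ be independent and uniform in the centered balls of radius $w$ in $\mathbb R^{d_1}$ and radius $\epsilon$ in $\mathbb R^{d_2}$. For $\theta=(u,v)$, define
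$$\lambda_\theta(y)=u\,(1-\|y-v\|/w)_+,\qquad f_\theta=x-\lambda_\theta(y),\qquad g_\theta=y-v.$$
Assumptions 1–3 hold with $L=1$, and the root is $\theta$.

Take the reference maps $f_0=x$ and $g_0=y$. For every $z$, the identities (4) give
$$\mathbb E_\pi\|f_\theta(z)-f_0(z)\|^2\le w^2(w/\epsilon)^{d_2}=h^{2\delta_1}/m,$$
$$\|g_\theta(z)-g_0(z)\|^2\le\epsilon^2=h^{2\delta_2}/m,$$
$$\pi(B(z,h))\le(h/w)^{d_1}(h/\epsilon)^{d_2}=1/m.$$
Also $\pi(B(z,\epsilon/4))\le\frac14$. Lemma 4 yields $\mathcal R_n(L)\ge\epsilon^2/32\ge cn^{-T(d_2)}$. ∎

### A.6 Proof of Lemma 5

Let $U=\{\|x\|\le1,\ \|y\|\le1\}$ and $\chi(s)=\min\{1,(2-s)_+\}$.

We use the following *gluing fact*. Suppose that a $K$-Lipschitz map is constant on each of finitely many disjoint compact convex sets. For each set, add a $K$-Lipschitz map that vanishes outside that set. Then the sum is $K$-Lipschitz, because any segment splits into finitely many pieces on each of which only one summand varies.

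**Step 1: small copies of $U$.** For small $r\le\frac1{32}$, choose $N\ge c_Dr^{-D}$ points $z_j=(x_j,y_j)\in\frac1{16}U$ such that
$$\max(\|x_j-x_k\|,\|y_j-y_k\|)>4r\qquad(j\ne k).$$
Fix $r$ so small that $N\ge r^{-d}$. After a small perturbation, the $x_j$ are distinct. Put $U_j=z_j+rU$.

**Step 2: disjoint graphs.** We construct one graph through each $U_j$ that avoids the other copies and the other graphs.

Choose $\eta\in(0,r)$ smaller than every $\|x_j-x_k\|$ with $j\ne k$. Let $\phi$ be an increasing homeomorphism of $[0,\infty)$ with $\phi(\eta)=r$ and $\phi(s)=s$ for $s\ge2r$. Set $e(x)=(\phi(\|x\|)-\|x\|)x/\|x\|$, with $e(0)=0$, and define
$$\Phi_y(x)=x+\sum_k\chi(\|y-y_k\|/r)\,e(x-x_k).$$

For fixed $y$, only the indices with $\|y-y_k\|<2r$ contribute, and their balls $B(x_k,2r)$ are disjoint. The map $\Phi_y$ is a radial bijection of each such ball and is the identity elsewhere. It is therefore a bijection of $\mathbb R^{d_1}$. If $\|y-y_k\|\le r$, it fixes $x_k$ and maps $B(x_k,\eta)$ onto $B(x_k,r)$.

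The maps $a_j(y)=\Phi_y(x_j)$ are Lipschitz and bounded in norm by $\frac18$. The preceding paragraph shows that:

- $a_j(y)=x_j$ whenever $\|y-y_j\|\le r$;
- $a_j(y)\ne a_k(y)$ for all $y$ and all $k\ne j$;
- the graph of $a_j$ misses $U_k$ for all $k\ne j$.

Hence the compact sets $A_j=U_j\cup\{(a_j(y),y):\|y\|\le\frac12\}$ are pairwise disjoint. Choose $\eta'\in(0,\frac12)$ smaller than their mutual distances, and define
$$b(z)=\chi(4\|y\|)\sum_jy_j\big(1-\operatorname{dist}(z,A_j)/\eta'\big)_+,\qquad\Lambda_j(y)=\chi(2\|y\|)\,a_j(y).$$

The map $b$ vanishes outside $U$ and equals $y_j$ on $U_j$. The map $\Lambda_j$ equals $x_j$ on $B(y_j,r)$ and vanishes for $\|y\|\ge1$. Its graph misses every $U_k$ with $k\ne j$. Treating $\|y\|\le\frac12$ and $\|y\|>\frac12$ separately gives
$$b(\Lambda_j(y),y)=\chi(4\|y\|)\,y_j.\tag{9}$$
The right side is $\frac14$-Lipschitz and is constant on $B(y_j,r)$. Let $K_0$ be a common Lipschitz constant for $b$ and all the $\Lambda_j$.

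**Step 3: iteration.** At each depth we construct a map $G:\mathbb R^D\to\mathbb R^{d_2}$, a set $\Theta\subset\frac18U$, and maps $\lambda_\theta$ for $\theta=(u,v)\in\Theta$, with three properties:

1. $G$ is $K_0$-Lipschitz and vanishes outside $U$.
2. $\lambda_\theta$ is $K_0$-Lipschitz, is bounded in norm by $1$, vanishes for $\|y\|\ge1$, and satisfies $\lambda_\theta(v)=u$.
3. $R_\theta(y)=G(\lambda_\theta(y),y)$ is $\frac14$-Lipschitz and satisfies $R_\theta(v)=v$.

At depth $0$, take $\Theta=\{0\}$ and let all maps be zero. For the next depth, set
$$G'(z)=b(z)+\sum_jr\,G\Big(\frac{z-z_j}r\Big),\qquad\theta'=z_j+r\theta,\qquad\lambda'_{\theta'}(y)=\Lambda_j(y)+r\lambda_\theta\Big(\frac{y-y_j}r\Big),$$
where $j$ and $\theta$ range over all their values. The new points lie in $\frac18U$. Properties 1 and 2 follow from the gluing fact and direct substitution.

If $\|y-y_j\|>r$, the point $(\lambda'_{\theta'}(y),y)$ equals $(\Lambda_j(y),y)$ and lies outside every $U_k$. Otherwise it equals $z_j+r(\lambda_\theta(y'),y')\in U_j$, where $y'=(y-y_j)/r$. In both cases, by (9) and the value of $b$ on $U_j$,
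$$R'_{\theta'}(y)=\chi(4\|y\|)\,y_j+rR_\theta\Big(\frac{y-y_j}r\Big).$$
The gluing fact and substitution give property 3.

At any depth, $g(z)=y-G(z)$ therefore satisfies part (a) of the lemma with $K=K_0+1$.

**Step 4: counting.** Take a depth $k$ with $r^k\le s_0$. The points of $\Theta$ are the sums $z_{j_1}+rz_{j_2}+\dots+r^{k-1}z_{j_k}$. Two such points whose indices first differ at position $i$ are at distance at least $r^{i-1}(4r-r/4)>2r^i$.

For $s_0\le s\le1$, choose $i\le k$ with $r^{i+1}<s\le r^i$. All points of $\Theta$ in a ball of radius $s$ share their first $i$ indices. Their fraction is thus at most $N^{-i}\le r^{id}\le(s/r)^d$. Part (b) follows with $A=r^{-d}$, the case $s>1$ being trivial. ∎

### A.7 Proof of Theorem 2

**(a)** Now the quiet map is $g$. Fix an odd integer $M>48L^3\sqrt D$, and split a cube $Q'$ of side $\ell'$ into $M^D$ children. We claim that if $z^*$ lies in the central child, then some child is not $2$-small.

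Indeed, in that case $B(z^*,\ell'/3)\subset Q'$. Choose $y$ with $\|y-y^*\|=\ell'/(6L)$. The point $z=(\lambda(y),y)$ lies in this ball, and Assumption 3 gives $\|g(z)\|\ge\ell'/(6L^2)$. On a $2$-small child,
$$\|g\|\le8L\sqrt D\,\ell'/M<\ell'/(6L^2).$$
So a child containing $z$ is not $2$-small, as claimed.

Run the refinement procedure of Appendix A.5 with this $M$ and one extra rule: *if all children of a cube are accepted, discard the central child.* On the event of probability at least $\frac{31}{32}$ described there, the claim shows that this rule never discards a member of the chain.

On every outcome,
$$Z_j\le(M^D-1)^j=M^{jd},\qquad d=\frac{\log(M^D-1)}{\log M}\in(0,D).$$
By (8), $g$ localizes to dimension $d$, and Lemma 3 applies.

**(b)** We use problems with $\psi=0$, which are admissible for every $\delta_2$. Since $T(D)$ does not depend on $\delta_2$, we may assume $\delta_2=1$. By continuity, choose $d<D$ with $T(d)\le t$. Lemma 1 now gives
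$$w=h,\qquad m=(\epsilon/h)^d=h^{2\delta_1}/\epsilon^2.$$

Take $K,A$ from Lemma 5, and choose $a_0\in(0,1)$ with $Aa_0^d\le\frac14$. Apply that lemma with $s_0=\min(a_0,h/\epsilon)$. For $\theta$ uniform on $\Theta$, consider the pair
$$\big(x-\epsilon\lambda_\theta(y/\epsilon),\ \ \epsilon g(z/\epsilon)\big).$$
It satisfies Assumptions 1–3 with $L=\max(K,\frac43)$, and its root is $\epsilon\theta$.

Take as reference maps $x$ and the common second map. The squared difference of the first maps is at most $\epsilon^2=h^{2\delta_1}/m$. A ball of radius $h$ contains the root with probability at most $A(h/\epsilon)^d=A/m$. A ball of radius $a_0\epsilon$ contains it with probability at most $\frac14$. Lemma 4 gives
$$\mathcal R_n(L)\ge a_0^2\epsilon^2/2\ge cn^{-t}.$$
Revealing the second map changes nothing, because it is the same for all $\theta$.

For the last assertion, let $\delta_1>0$ and take $d$ from (a). Then $T(d)>T(D)$. Apply (b) with $t$ strictly between these two values, and use that $\mathcal R_n$ is nondecreasing in $L$. ∎

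### A.8 Proof of Corollary 1

The formula for $t^*$ follows from Theorems 1 and 2.

With $\Delta_i=1-\delta_i$, we have $t_0=(1+\Delta_2)/(\Delta_1+2\Delta_2)$. Both $(1+\Delta_2)\Delta_1$ and $(1+\Delta_2)\Delta_2$ are at most $\Delta_1+2\Delta_2$. Hence, for $\delta_->0$,
$$t_0\le\frac1{1-\delta_-}<T(D)\le t^*.$$
If $\delta_-=0$, then $t^*=1$. Since $t_0$ is defined only for $\delta_+<1$, we then have $\Delta_1+\Delta_2>1$, and so $t_0<1$. ∎

### A.9 Proof of Theorem 3

**Stability of the set of possible roots.** We first prove the following claim.

*For every $r\in(0,1)$ there is $\gamma\in(0,1)$ with this property. If the members of a family $\mathcal S\subset\mathcal G_L$ are pairwise within $\gamma$ on $B(0,1/\gamma)$, then $N_L(r)$ balls of radius $2r$ cover $B(0,1)\cap\bigcup_{g\in\mathcal S}K_L(g)$.*

Suppose instead that families $\mathcal S_k$ violate this with $\gamma=1/k$. Each $\mathcal S_k$ contains a map $g_k$ with a zero in $B(0,1)$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to some $g\in\mathcal G_L$.

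Cover $K_L(g)\cap B(0,1)$ by $N_L(r)$ balls of radius $r$. There are $g_k'\in\mathcal S_k$ and $\theta_k\in K_L(g_k')\cap B(0,1)$ outside the doubled balls. Then $g_k'\to g$ locally uniformly. Along a further subsequence, the points $\theta_k$ converge and their witnesses converge locally uniformly. The limit point belongs to $K_L(g)\cap B(0,1)$ but lies outside the original balls. This contradiction proves the claim.

**Upper bound.** Fix $d>d_*(L)$. By (6), choose $r<\frac12$ with $N_L(r)\le(2r)^{-d}$, and take $\gamma$ from the claim. Given a cube $Q$ of side $\ell$ and $w\le\ell$, let $J$ be the least nonnegative integer with $(2r)^J\ell\le w$. Start with a ball of radius $\sqrt D\,\ell$ containing $Q$.

At level $j=1,\dots,J$, treat each current ball $B(p,s)$ as follows. Take a $\gamma s/(8L)$-net of $B(p,s/\gamma)$ of bounded size. Estimate $g$ at each net point by a coordinatewise median of means, rounded to rational values. Extend the estimates to a map $\bar g$ by nearest neighbors.

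If $z^*\in B(p,s)$, the variances at the net points are at most $Cs^2$, because $\delta_2=1$. So $C(J-j+1)$ queries ensure that
$$\|\bar g-g\|\le\gamma s/2\quad\text{on }B(p,s/\gamma)$$
with probability at least $1-2^{-(J-j)}/16$.

Apply the rescaled claim to the family of all maps in $\mathcal G_L$ that are within $\gamma s/2$ of $\bar g$ on $B(p,s/\gamma)$. Replace $B(p,s)$ by the resulting $N_L(r)$ balls of radius $2rs$.

Level $j$ has at most $(2r)^{-jd}$ balls. The total cost and the final number of balls are therefore at most $C(\ell/w)^d$. If $z^*\in Q$, then with probability at least $\frac78$ it lies in a final ball, whose radius is at most $\sqrt D\,w$. Since $\nu=0$, this shows that $g$ localizes to dimension $d$. Lemma 3 gives $\mathcal R_n(L)\le Cn^{-T(d)}$ for every $d>d_*(L)$.

**Lower bound.** Fix $L'\in[1,L)$ and put $d=d_*(L')\ge1$. Use Lemma 1 with this $d$, and set $r=h/\epsilon=m^{-1/d}$. By (6), $N_{L'}(r)\ge m$. So for some $g\in\mathcal G_{L'}$, the set $K_{L'}(g)\cap B(0,1)$ contains at least $m$ points with mutual distances greater than $r$. Choose a witness $\lambda_\theta$ for each of them.

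Let $R>2$ be a large constant. The witnesses, restricted to $\|y\|\le2R$, lie in a totally bounded family that does not depend on $n$. By the pigeonhole principle, there is a subset $\Theta$ of at least $cm$ of these points whose witnesses are pairwise within $1$ on that ball. Fix $\theta_0=(u_0,v_0)\in\Theta$, with witness $\lambda_0$. With $\chi$ as in Appendix A.6, set
$$\tilde\lambda_\theta(y)=\lambda_0(y)+\chi(\|y\|/R)\big(\lambda_\theta(y)-\lambda_0(y)\big).$$

This map is $(L'+1/R)$-Lipschitz, is within $1$ of $\lambda_0$ everywhere, and equals $\lambda_\theta$ for $\|y\|\le R$. For $\theta=(u,v)$ and $\|y\|\ge R$,
$$\langle y-v,g(\tilde\lambda_\theta(y),y)\rangle\ge\langle y-v_0,g(\lambda_0(y),y)\rangle-C\|y\|\ge\frac{\|y-v_0\|^2}{L'}-C\|y\|,$$
where $C$ depends only on $L'$. For $R$ large in terms of $L$ and $L'$, the right side is at least $\|y-v\|^2/L$, and $L'+1/R\le L$.

Hence the pairs $\big(x-\epsilon\tilde\lambda_\theta(y/\epsilon),\ \epsilon g(z/\epsilon)\big)$ satisfy Assumptions 1–3 with constant $L$ and root $\epsilon\theta$. Take $\theta$ uniform on $\Theta$, and use the pair for $\theta_0$ as the reference. We check the three conditions in (5).

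- The squared difference of the first maps is at most $\epsilon^2=h^{2\delta_1}/m$, and the second maps coincide.
- A ball of radius $r$ contains at most $3^D$ points of $\Theta$, which is a fraction $O(1/m)$.
- For fixed $\eta\in(0,1)$, a ball of radius $r^\eta$ contains at most $3^DN_{L'}(r^{1-\eta})=m^{1-\eta+o(1)}$ points of $\Theta$. For large $n$ this is at most $|\Theta|/4$.

Lemma 4 with $a=\epsilon r^\eta$ gives $\mathcal R_n(L)\ge cn^{-T(d_*(L'))-2\eta}$ for large $n$. Letting $\eta\downarrow0$ and $L'\uparrow L$ matches the upper bound wherever $d_*$ is left-continuous.

**The range of $d_*$.** The function $d_*$ does not depend on the noise exponents, so take $\delta_1=\frac12$ and $\delta_2=1$. Then $T$ is strictly decreasing. Comparing the rate just proved with Theorem 2(a) gives $d_*(L)<D$ at every point of left-continuity, and hence everywhere by monotonicity. Comparing it with Theorem 2(b) gives $d_*(L)\to D$ as $L\to\infty$. ∎
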